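\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vX}{\bm{X}}
\newcommand{\ve}{\bm{e}}
\newcommand{\mZ}{\mathsf{Z}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mP}{\mathsf{P}}

\title{Short Proofs for Kernel Discrepancy-Based Rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li and Kang that a sum of $L$ kernel discrepancies controls the total variance of all pairwise difference-in-means estimators in an experiment with $L$ treatment groups.
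The proof expands two squares and applies the Cauchy--Schwarz inequality once.
It does not use unbiasedness or symmetry among the treatment labels, so it also bounds the mean squared error under every design with equal group sizes.
We then derive the limiting distribution of the linear discrepancy criterion from the central limit theorem for independent summands.
This recovers the Gamma approximation of Li and Kang, determines when it is exact, and corrects their two-group limit.
\end{abstract}

\noindent\textbf{Keywords:} Controlled Experiments; Coupling; Kernel Discrepancy; Mean Embedding; Rerandomization.

\section{Introduction}

A controlled experiment compares treatments by giving them to different groups of test units.
Random assignment makes the groups comparable on average, but the assignment actually drawn may leave the covariates unbalanced.
Rerandomization, formalized by \citet{morgan2012}, discards such assignments before the experiment is run.
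Their Mahalanobis criterion was extended to factorial experiments by \citet{branson2016} and \citet{li2020}, and \citet{schindl2024} studied general quadratic forms for two groups.
In a related direction, \citet{kallus2018} expressed the worst-case variance of a design through a dual norm of the imbalance, and optimized this quantity for kernel norms.

\citet{likang} proposed to accept an assignment when the sum $T$ of the squared kernel discrepancies between the $L$ groups and the pooled sample is small.
Their main result has three parts.
Each pairwise discrepancy bounds the variance of the corresponding estimator, the squared pairwise discrepancies add up to $LT$, and therefore a threshold on $T$ bounds the total variance.
Their proof establishes unbiasedness, computes the exact variance, quotes a generalized Koksma--Hlawka inequality, and compares the coefficient of every kernel entry in two multiple sums.
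Their longest argument concerns the distribution of $T$ for the linear kernel.
It uses three lemmas, an explicit inverse square root of a covariance matrix, and the finite population central limit theorem of \citet{liding2017}.

In this paper, we prove the three parts, as Theorems~\ref{thm:pair}--\ref{thm:total}, with the same constants and under weaker assumptions.
Two observations shorten the argument.
First, variance never exceeds mean squared error, so the mean of the estimator need not be computed.
This removes the symmetry among treatment labels that both \citet{kallus2018} and \citet{likang} assume.
Second, once each group is represented by one vector in a Hilbert space, individual kernel entries play no role.
The only outside fact used is the existence of a reproducing kernel Hilbert space.
For the distribution of $T$, we replace the balanced assignment by independent labels.
The covariance is then a Kronecker product whose eigenvalues can be read off, and the three lemmas, the matrix square root and the finite population limit theorem are all avoided.

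The tools are classical, and our contribution is the shorter route through them.
The Cauchy--Schwarz step is that of \citet{hickernell1998}, and it also underlies \citet{gretton2012} and \citet{kallus2018}.
Theorem~\ref{thm:identity} turns out to be the familiar formula for a variance in terms of pairwise differences, and we do not improve on the one-line proof of that formula.
It appears in the multi-sample analysis of \citet[Section~2.1]{rizzo2010}; see also \citet{zhang2024} for multi-sample kernel tests.
The passage to independent labels is the rank coupling of \citet{hajek1961}, presented in \citet[Chapter~13]{vaart1998}.
We prove the case we need in full.

\section{Preliminary: Discrepancy as a Distance}\label{sec:prelim}

Let $K$ be a symmetric positive semidefinite kernel on $\Omega\subseteq\mathbb{R}^d$.
There is a unique Hilbert space $\ch$ of functions on $\Omega$ that contains every $K(\cdot,\vz)$ and satisfies $f(\vz)=\langle f,K(\cdot,\vz)\rangle$ for all $f\in\ch$ and $\vz\in\Omega$ \citep{aronszajn1950}.
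The discrepancy between two empirical distributions $G$ and $G'$ is defined by
\[
D^2(G,G';K)=\iint K(\bm t,\vz)\,{\rm d}(G-G')(\bm t)\,{\rm d}(G-G')(\vz).
\]
All these integrals are finite sums, and $K(\bm t,\vz)=\langle K(\cdot,\bm t),K(\cdot,\vz)\rangle$.
Bilinearity therefore gives
\begin{equation}\label{eq:embed}
D(G,G';K)=\|m_G-m_{G'}\|,\qquad\text{where } m_G=\int K(\cdot,\vz)\,{\rm d}G(\vz).
\end{equation}
Likewise, $\langle f,m_G\rangle=\int f\,{\rm d}G$ for every $f\in\ch$.

Put $f_0=f-\langle f,1\rangle/\|1\|^2$ if the constant function $1$ belongs to $\ch$, and $f_0=f$ otherwise.
In both cases $f-f_0$ is constant.
The \emph{variation} of $f$ is $V(f)=\|f_0\|$.
Its square is $\|f\|^2-\langle f,1\rangle^2/\|1\|^2$ in the first case and $\|f\|^2$ in the second, as in \citet{likang}.

\section{Error of the Difference-in-means Estimator}

There are $N=nL$ test units and $L\ge2$ treatments.
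The covariates $\vz_1,\ldots,\vz_N\in\Omega$, collected in the matrix $\mZ$, are fixed before the experiment.
Unit $i$ receives treatment $X_i\in\{1,\ldots,L\}$, and $\vX=(X_1,\ldots,X_N)$.

\begin{assumption}\label{ass:model}
Under treatment $q$, unit $i$ has response $Y_i(q)=\alpha_q+f(\vz_i)+\epsilon_i$, where $f\in\ch$.
Given $\mZ$ and $\vX$, the errors $\epsilon_i$ are uncorrelated, with mean zero and variance $\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:design}
Every assignment that the design can select places exactly $n$ units in each group.
\end{assumption}

Both follow from the hypotheses of \citet{likang}.
The symbols $\E$ and $\var$ refer to the design in use, given $\mZ$.
For rerandomization with acceptance indicator $\phi(\mZ,\vX)$, they are thus conditional on $\mZ$ and on $\phi(\mZ,\vX)=1$.
This event is determined by $(\mZ,\vX)$, so conditioning on it preserves Assumption~\ref{ass:model}.

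Let $\hat\alpha_q$ be the average observed response in group $q$, and let $F_q$ be the empirical distribution of the covariates in that group.
The mean squared error of the difference-in-means estimator is
\[
M_{qq'}=\E\big[\{\hat\alpha_q-\hat\alpha_{q'}-(\alpha_q-\alpha_{q'})\}^2\big].
\]
All proofs are given in the Supplementary Material.

\begin{theorem}\label{thm:pair}
Under Assumptions~\ref{ass:model} and~\ref{ass:design}, for all $q\ne q'$,
\[
\var(\hat\alpha_q-\hat\alpha_{q'})\le M_{qq'}\le \E\big[D^2(F_q,F_{q'};K)\big]\,[V(f)]^2+\frac{2\sigma^2}{n}.
\]
\end{theorem}

The inequality between the outer terms is Theorem~1 of \citet{likang}.
Here the distribution of $\vX$ over balanced assignments is arbitrary.
It may come from rerandomization, from a local search, or from a deterministic optimization.

\section{Rerandomization with Several Groups}

Let $F$ be the empirical distribution of all $N$ covariate vectors, and define
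\[
T=\sum_{q=1}^L D^2(F_q,F;K).
\]
The next two statements are Theorem~2 and Corollary~1 of \citet{likang}.

\begin{theorem}\label{thm:identity}
For every assignment with equal group sizes,
\[
\sum_{q<q'}D^2(F_q,F_{q'};K)=LT.
\]
\end{theorem}

\begin{corollary}\label{cor:two}
For two groups of equal size,
$D^2(F_1,F;K)=D^2(F_2,F;K)=\frac14D^2(F_1,F_2;K)$.
\end{corollary}

Discrepancy-based rerandomization accepts a balanced assignment exactly when $T\le a_p$, where $a_p$ is the $p$-quantile of $T$ under complete randomization.
Its guarantee, Theorem~3 of \citet{likang}, is contained in the following statement.

\begin{theorem}\label{thm:total}
Under Assumptions~\ref{ass:model} and~\ref{ass:design}, if the design selects only assignments with $T\le a_p$, then
\[
\sum_{q<q'}\var(\hat\alpha_q-\hat\alpha_{q'})\le\sum_{q<q'}M_{qq'}\le a_pL\,[V(f)]^2+\frac{\sigma^2L(L-1)}{n}.
\]
\end{theorem}

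\section{Linear and Polynomial Discrepancies}\label{sec:linear}

To choose $a_p$, one needs the distribution of $T$ when $\vX$ is uniform over the balanced assignments.
We assume this design throughout the section.

\subsection{Limiting Distribution}

Take the linear kernel $K(\bm t,\vz)=1+\bm t^\top\vz$.
Write $\bar\vz_q$ for the covariate mean of group $q$ and $\bar\vz$ for the overall mean.
Since $F_q-F$ has total mass zero, the constant in $K$ contributes nothing to the discrepancy, and
\begin{equation}\label{eq:linear}
T=\sum_{q=1}^L\|\bar\vz_q-\bar\vz\|^2.
\end{equation}
Let $\mR_N=(N-1)^{-1}\sum_i(\vz_i-\bar\vz)(\vz_i-\bar\vz)^\top$, with eigenvalues $\lambda_1,\ldots,\lambda_d$.
For standardized covariates, $\mR_N$ is the correlation matrix $(\rho_{jk})$ and has trace $d$.
Define
\[
Q_N=L\sum_{j=1}^d\lambda_j\,\xi_j,\qquad \xi_1,\ldots,\xi_d\ \text{independent } \chi^2_{L-1}\text{ variables}.
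\]
The covariates may change with $N$, and $\mR_N$ may be singular.

\begin{theorem}\label{thm:limit}
Fix $L$ and $d$, and let $N=nL\to\infty$.
Suppose that $\tr\mR_N=d$ and
\begin{equation}\label{eq:noether}
\max_{1\le i\le N}\|\vz_i-\bar\vz\|^2/N\to0.
\end{equation}
Then $\sup_y|\Pr(NT\le y)-\Pr(Q_N\le y)|\to0$.
\end{theorem}

Condition~\eqref{eq:noether} is not written in the statements of \citet{likang}, but the limit theorems that they invoke require it \citep{hajek1960,liding2017}.
Example~1 below shows that it cannot be omitted.
Theorem~\ref{thm:limit} also covers the polynomial kernel $(1+\bm t^\top\vz)^r$, which is the inner product of two finite vectors of weighted monomials.
One uses these vectors as the covariates, rescaled by a common factor to meet the trace condition, and imposes \eqref{eq:noether} on them.

\subsection{Gamma Approximation}

Theorems~5 and~6 of \citet{likang} assert that the limiting distribution is approximately Gamma, without an error bound.
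The approximation matches two moments, in the manner of \citet{satterthwaite1946} and \citet{ferrari2019}.
Its precise content is as follows.

\begin{corollary}\label{cor:gamma}
For standardized covariates, let
\[
u=\frac2d\tr(\mR_N^2)=2\Big(1+\frac2d\sum_{j<k}\rho_{jk}^2\Big).
\]
The Gamma distribution with shape $(L-1)d/u$ and scale $Lu$ has the same mean and variance as $Q_N$.
It is the distribution of $Q_N$ if and only if all nonzero eigenvalues of $\mR_N$ are equal.
\end{corollary}

These are the parameters of their Theorem~6, where the sum over $j\ne k$ must be read as a sum over unordered pairs.
For $L=2$, Corollary~\ref{cor:two} gives $D^2(F_1,F;K)=T/2$ and $D^2(F_1,F_2;K)=2T$, which yields the scales $u$ and $4u$ of their Theorem~5.

\medskip
\noindent\textbf{Example 1.}
Let $\Omega=\mathbb{R}$, $z_1=\sqrt N$ and $z_2=\cdots=z_N=0$.
This covariate is standardized but violates \eqref{eq:noether}.
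One group mean is $\sqrt N/n$ and the others vanish, so every assignment has $T=N/n^2-L/N=L(L-1)/N$.
Hence $NT$ is constant and has no continuous limit.
With $f(z)=z$ we have $V(f)=1$, and the total variance is $LT+\sigma^2L(L-1)/n$.
Thus the bound in Theorem~\ref{thm:total} is attained for every $L$ and $n$.

\medskip
\noindent\textbf{Example 2.}
For $L=2$, Theorem~\ref{thm:limit} approximates $ND^2(F_1,F;K)$ by $\sum_j\lambda_j\xi_j$.
Theorem~4 of \citet{likang} gives the distribution function of such a sum in the Lauricella form of \citet{paris2011}, but takes the weights to be the eigenvalues of $(|\rho_{jk}|)$.
The signs must be kept.
For $d=3$ and all correlations equal to $-1/4$, the eigenvalues are $(1/2,5/4,5/4)$, whereas absolute values give $(3/2,3/4,3/4)$.
The sums of cubes are $129/32$ and $135/32$, so the two distributions have different third cumulants.

\section{Composite Rerandomization for Factorial Experiments}

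For $L=2^s$, \citet{likang} halve the units repeatedly along a binary tree, rerandomize each split, and bound $T$ by the triangle inequality.
Representation~\eqref{eq:embed} gives $T$ exactly.
Let $F_{v1}$ and $F_{v2}$ be the empirical distributions at the two children of a node $v$, and let the root have depth zero.

\begin{proposition}\label{prop:tree}
If every split produces two halves of equal size, then
\[
T=\sum_{k=0}^{s-1}2^{s-k-2}\sum_{v\text{ at depth }k}D^2(F_{v1},F_{v2};K).
\]
\end{proposition}

For example, let $L=4$ and require each of the three squared discrepancies to be at most $a$.
Then $T\le2a$, whereas their bound is $9a/2$.
Theorem~\ref{thm:total} applies with $2a$ in place of $a_p$, although the composite criterion need not be invariant under all relabelings of the four groups.

\section{Conclusion}

The variance guarantee for discrepancy-based rerandomization follows from a bound on the squared error for each fixed assignment and an identity for $L$ vectors that sum to zero.
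Neither step depends on how the assignment is drawn.
The distribution of the assignment enters only in the choice of the threshold, and there independent labels suffice.
Our limit theorem covers linear and polynomial kernels of fixed dimension, and we have not treated kernels of infinite rank.
Theorems~\ref{thm:pair}--\ref{thm:total} hold for every kernel.

\begin{thebibliography}{99}

\bibitem[Aronszajn(1950)]{aronszajn1950}
Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 337--404.

\bibitem[Branson et~al.(2016)]{branson2016}
Branson, Z., Dasgupta, T. and Rubin, D.~B. (2016). Improving covariate balance in $2^K$ factorial designs via rerandomization with an application to a New York City Department of Education high school study. \emph{Ann. Appl. Statist.} 10, 1958--1976.

\bibitem[Ferrari(2019)]{ferrari2019}
Ferrari, A. (2019). A note on sum and difference of correlated chi-squared variables. arXiv:1906.09982.

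\bibitem[Gretton et~al.(2012)]{gretton2012}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 723--773.

\bibitem[H\'ajek(1960)]{hajek1960}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

\bibitem[H\'ajek(1961)]{hajek1961}
H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 506--523.

\bibitem[Hickernell(1998)]{hickernell1998}
Hickernell, F.~J. (1998). A generalized discrepancy and quadrature error bound. \emph{Math. Comp.} 67, 299--322.

\bibitem[Kallus(2018)]{kallus2018}
Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{J. R. Statist. Soc. B} 80, 85--112.

\bibitem[Li and Ding(2017)]{liding2017}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.} 112, 1759--1769.

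\bibitem[Li et~al.(2020)]{li2020}
Li, X., Ding, P. and Rubin, D.~B. (2020). Rerandomization in $2^K$ factorial experiments. \emph{Ann. Statist.} 48, 43--63.

\bibitem[Li and Kang(2019)]{likang}
Li, Y. and Kang, L. (2019). Kernel discrepancy-based rerandomization for controlled experiments. arXiv:1901.08984. Theorem numbers refer to the revised version with this title.

\bibitem[Morgan and Rubin(2012)]{morgan2012}
Morgan, K.~L. and Rubin, D.~B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.

\bibitem[Paris(2011)]{paris2011}
Paris, J.~F. (2011). A note on the sum of correlated gamma random variables. arXiv:1103.0505.

\bibitem[Rizzo and Sz\'ekely(2010)]{rizzo2010}
Rizzo, M.~L. and Sz\'ekely, G.~J. (2010). DISCO analysis: A nonparametric extension of analysis of variance. \emph{Ann. Appl. Statist.} 4, 1034--1055.

\bibitem[Satterthwaite(1946)]{satterthwaite1946}
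Satterthwaite, F.~E. (1946). An approximate distribution of estimates of variance components. \emph{Biometrics Bull.} 2, 110--114.

\bibitem[Schindl and Branson(2024)]{schindl2024}
Schindl, K. and Branson, Z. (2024). A unified framework for rerandomization using quadratic forms. arXiv:2403.12815.

\bibitem[van~der Vaart(1998)]{vaart1998}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Zhang, J.-T., Guo, J. and Zhou, B. (2024). Testing equality of several distributions in separable metric spaces: A maximum mean discrepancy based approach. \emph{J. Econometrics} 239.

\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{S1. Proofs and Derivations}

Put $h_q=m_{F_q}-m_F$.
By \eqref{eq:embed},
\[
D(F_q,F;K)=\|h_q\|,\qquad D(F_q,F_{q'};K)=\|h_q-h_{q'}\|.
\]
Equal group sizes give $F=L^{-1}\sum_qF_q$, and hence $\sum_qh_q=0$.

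\subsection*{Proof of Theorem~\ref{thm:pair}}

\begin{proof}
Let $\bar\epsilon_q$ be the average error in group $q$.
The constant $f-f_0$ cancels in a difference of group means, so
\[
\hat\alpha_q-\hat\alpha_{q'}-(\alpha_q-\alpha_{q'})=\langle f_0,h_q-h_{q'}\rangle+(\bar\epsilon_q-\bar\epsilon_{q'}).
\]
Given $\vX$, the first term on the right is fixed, and the second has mean zero and variance $2\sigma^2/n$.
Squaring, averaging and applying the Cauchy--Schwarz inequality gives
\[
M_{qq'}=\E\big[\langle f_0,h_q-h_{q'}\rangle^2\big]+\frac{2\sigma^2}{n}
\le[V(f)]^2\,\E\|h_q-h_{q'}\|^2+\frac{2\sigma^2}{n}.
\]
The variance of an estimator is at most its mean squared error.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:identity} and Corollary~\ref{cor:two}}

\begin{proof}
Expanding the square,
\[
\sum_{q<q'}\|h_q-h_{q'}\|^2=\frac12\sum_{q,q'=1}^L\|h_q-h_{q'}\|^2
=L\sum_q\|h_q\|^2-\Big\|\sum_qh_q\Big\|^2=LT.
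\]
For $L=2$ we have $h_2=-h_1$, which gives the corollary.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:total}}

\begin{proof}
Add the bounds of Theorem~\ref{thm:pair} over the $L(L-1)/2$ pairs.
By Theorem~\ref{thm:identity}, the right-hand sides add up to $L\,\E[T]\,[V(f)]^2+\sigma^2L(L-1)/n$, and $\E[T]\le a_p$.
\end{proof}

This completes the proof of the main result.
The remaining proofs concern the threshold and the factorial design.

\subsection*{Proof of Theorem~\ref{thm:limit}}

We use the following case of the Lindeberg--Feller theorem \citep[Proposition~2.27]{vaart1998}.
For each $N$, take independent centered random vectors of a fixed dimension, with norms bounded by a number $c_N\to0$.
If the covariance matrix of their sum converges to $\Sigma$, then the sum converges in distribution to $\mathcal N(\bm 0,\Sigma)$.

\begin{proof}
Translate the covariates so that $\sum_i\vz_i=\bm 0$.
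The positive semidefinite matrices of trace $d$ form a compact set, so it suffices to treat subsequences along which $\mR_N\to\mR$.
Then $Q_N$ converges in distribution to the variable $Q$ defined in the same way from $\mR$.
As $\mR\ne0$, the distribution function of $Q$ is continuous, and convergence to it is automatically uniform.
We therefore need only show that $NT\to Q$ in distribution.

\emph{Independent labels.}
Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, and let $r_i$ be the rank of $U_i$ among $U_1,\ldots,U_N$.
Set
\[
X_i=\lceil Lr_i/N\rceil,\qquad X_i'=\lceil LU_i\rceil .
\]
Then $\vX$ is a uniform balanced assignment, while the $X_i'$ are independent and uniform on $\{1,\ldots,L\}$.
By the law of large numbers given $U_1$, we have $r_1/N\to U_1$ almost surely.
Since $LU_1$ is almost surely not an integer, $\Pr(X_1\ne X_1')\to0$.

With $\ve_1,\ldots,\ve_L$ the standard basis of $\mathbb{R}^L$, define the $L\times d$ matrices
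\[
\mS=n^{-1/2}\sum_i\ve_{X_i}\vz_i^\top,\qquad
\mS'=n^{-1/2}\sum_i\ve_{X_i'}\vz_i^\top,
\]
which we regard as vectors in $\mathbb{R}^{Ld}$.
Row $q$ of $\mS$ is $\sqrt n\,\bar\vz_q^\top$, so $NT=L\|\mS\|^2$ by \eqref{eq:linear}.

The vectors $\bm\delta_i=\ve_{X_i}-\ve_{X_i'}$ are exchangeable.
Put $\gamma_0=\E\|\bm\delta_1\|^2=2\Pr(X_1\ne X_1')$ and $\gamma_1=\E[\bm\delta_1^\top\bm\delta_2]$, so that $|\gamma_1|\le\gamma_0$.
Since $\sum_{i,k}\vz_i^\top\vz_k=0$ and $\sum_i\|\vz_i\|^2=(N-1)d$,
\[
\E\|\mS-\mS'\|^2=\frac1n\sum_{i,k}\E[\bm\delta_i^\top\bm\delta_k]\,\vz_i^\top\vz_k
=\frac{\gamma_0-\gamma_1}{n}\sum_i\|\vz_i\|^2\le2Ld\,\gamma_0\to0.
\]

\emph{The limit.}
Because $\sum_i\vz_i=\bm 0$, the matrix $\mS'$ is the sum of the independent centered terms $n^{-1/2}(\ve_{X_i'}-\bm 1/L)\vz_i^\top$.
Their norms are at most $\max_i\|\vz_i\|/\sqrt n$, which tends to zero by \eqref{eq:noether}.
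Each $\ve_{X_i'}$ has covariance matrix $\mP/L$, where $\mP=\mathsf I-\bm 1\bm 1^\top/L$ is an orthogonal projection of rank $L-1$.
Thus
\[
\cov(\mS'_{qj},\mS'_{q'k})=\frac{N-1}{N}\,\mP_{qq'}(\mR_N)_{jk}\to\mP_{qq'}\mR_{jk}.
\]
It follows that $\mS'$, and hence $\mS$, converges in distribution to $\mathcal N(\bm 0,\mP\otimes\mR)$.

In an orthonormal eigenbasis of its covariance, the squared norm of a centered Gaussian vector is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues.
The eigenvalues of $\mP\otimes\mR$ are those of $\mR$, each repeated $L-1$ times, together with $d$ zeros.
Therefore $NT=L\|\mS\|^2\to Q$ in distribution.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:gamma}}

\begin{proof}
Choose an index $J$ with $\Pr(J=j)=\lambda_j/d$ and put $W=2\lambda_J$, so that $\E W=u$.
A Gamma distribution with shape $a$ and scale $b$ has $r$th cumulant $(r-1)!\,ab^r$.
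With $C_r=(r-1)!\,(L-1)dL^r$, the $r$th cumulants of $Q_N$ and of the stated Gamma distribution are therefore
\[
C_r\,\E[W^{r-1}]\qquad\text{and}\qquad C_r\,(\E W)^{r-1}.
\]
They agree for $r=1,2$.
For $r=3$ they agree only if $W$ is constant, that is, only if every nonzero eigenvalue equals $u/2$.
Conversely, if the nonzero eigenvalues are equal, then there are $2d/u$ of them, each equal to $u/2$.
In that case $Q_N$ is distributed as $(Lu/2)\chi^2_{2(L-1)d/u}$, which is the stated Gamma distribution.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:tree}}

\begin{proof}
For a node $v$ with empirical distribution $F_v$, put $h_v=m_{F_v}-m_F$, and let $T_k$ be the sum of $\|h_v\|^2$ over the nodes at depth $k$.
Then $T_0=0$ and $T_s=T$.
Since $h_v=(h_{v1}+h_{v2})/2$, the parallelogram law gives
\[
T_{k+1}=2T_k+\frac12\sum_{v\text{ at depth }k}\|h_{v1}-h_{v2}\|^2 .
\]
Iterating over $k=0,\ldots,s-1$ proves the formula.
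\end{proof}

\end{document}
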